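# Near-optimal coresets for $k$-mean clustering of convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many weighted points are needed to preserve, within a factor of $1\pm\varepsilon$, the $k$-means loss of $n$ convex sets in a Euclidean space of arbitrary dimension, where the loss is an integral over the sets. Denisov, Dolev, Feldman and Segal proposed such coresets, with a size bound that is exponential in $k$. For $k\ge2$, we prove that the worst-case size of a coreset chosen from the sets is
$$\frac{k}{\varepsilon^2}\cdot\min\Big\{n,\;k^{2/5}+\sqrt n,\;\sqrt k,\;\varepsilon^{-2}\Big\},$$
up to factors that are polylogarithmic in $k$ and subpolynomial in $1/\varepsilon$. Thus the worst case for one convex set is $\tilde\Theta(k/\varepsilon^2)$ points, while $k$ convex sets are essentially as hard as arbitrary point sets. In between, for small $\varepsilon$, the size stays at $k^{7/5}/\varepsilon^2$ throughout the range $k^{2/5}\le n\le k^{4/5}$. The upper bound holds for every mixture of $n$ log-concave distributions.

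## 1 Introduction

Denisov et al. [1] cluster continuous objects by replacing them with a small weighted set of points. They treat segments first and then general convex sets. For finite point sets, the optimal size of such a summary is now known up to logarithmic factors [6,7,9,10], and the hard inputs consist of a very large number of isolated points. A convex set contains infinitely many points, but it has no gaps. In this work we determine how much this structure helps, and how the benefit is lost as the number of sets grows.

### 1.1 Clustering of convex sets

For $x\in\mathbb R^d$ and $C\subset\mathbb R^d$, let $D(x,C):=\inf_{c\in C}\|x-c\|$.

**Definition 1.** An *input of $n$ convex sets* is a measure $\mu=\mu_1+\dots+\mu_n$, where each $\mu_j$ is a positive multiple of the uniform measure on a compact convex set in $\mathbb R^d$, taken within its affine hull. A *query* is a non-empty set $C\subset\mathbb R^d$ of at most $k$ centers. Its *loss* is
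$$\mathrm{loss}(C,\mu):=\int D(x,C)^2\,d\mu(x).$$

Points, segments and convex bodies are all allowed. The sets may overlap, and their masses are arbitrary. We identify a weighted set of points with a finitely supported non-negative measure.

**Definition 2 ($(\varepsilon,k)$-coreset).** A weighted set $\nu$ of points from the support of $\mu$ is an *$(\varepsilon,k)$-coreset* for $\mu$ if every query $C$ satisfies
$$|\mathrm{loss}(C,\nu)-\mathrm{loss}(C,\mu)|\le\varepsilon\cdot\mathrm{loss}(C,\mu).$$

**Problem 1.** Find the smallest number $N(n,k,\varepsilon)$ such that every input of at most $n$ convex sets, in any dimension, has an $(\varepsilon,k)$-coreset of at most $N(n,k,\varepsilon)$ points.

Theorems 3 and 4 solve Problem 1 up to the lower-order factors in the abstract. For $\varepsilon\le k^{-1/4}$ the answer has four regimes.

| Number of sets | $n\le k^{2/5}$ | $k^{2/5}\le n\le k^{4/5}$ | $k^{4/5}\le n\le k$ | $n\ge k$ |
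|---|---|---|---|---|
| $N(n,k,\varepsilon)$ | $nk/\varepsilon^2$ | $k^{7/5}/\varepsilon^2$ | $k\sqrt n/\varepsilon^2$ | $k^{3/2}/\varepsilon^2$ |

In the first regime it is essentially optimal to summarize each set separately. A second stage that compresses the union of the summaries, as in [1], gains a polynomial factor in the worst case only after $n$ passes $k^{2/5}$.

### 1.2 Coresets

**Coresets for convex sets.** For squared distances, the construction in [1] samples more than $(20k)^{3d}/\varepsilon^2$ points from each convex set. It then applies the reduction of Feldman and Schulman [2], whose output size has a factor of $(k+1)^{O(k)}$ and depends on $d$ and $\log n$. The queries in [1] are more general than ours, since their centers may carry multiplicative weights. Our lower bounds therefore apply to that setting, while our upper bounds concern ordinary centers. Some restriction is necessary: for weighted centers and convex sets of unrestricted volumes, no size below $n$ is possible (Proposition 1).

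**Coresets for points.** Every finite point set has a coreset of size $\tilde O(k\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-2}\})$ [4,6,7,8]. By discretization this holds for convex sets too, and it is the best previous upper bound for Problem 1 that we know of. A lower bound of $\Omega(k/\varepsilon^2)$ was proved in [5]. Matching lower bounds were proved for large $\varepsilon$ in [7], and recently for all $\varepsilon$ in [9,10]. Viewed as inputs to Problem 1, these examples have at least as many sets as the coreset has points. We reach essentially the same size with $k$ sets.

**Coresets for structured inputs.** Bansal et al. [8] obtain size $\tilde O(k/\varepsilon^2)$ for stable inputs, where removing one center increases the optimal loss by a constant factor. Convex sets need not be stable, as a single segment shows. Uniform sampling from mixture models is analyzed in [11]. Here we ask for the best possible coreset, with no assumption on masses, shapes or separation.

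### 1.3 Novelty

**Counting coarse clusters.** Our algorithm is a variant of sensitivity sampling [8,17]. Its analysis follows the chaining method of [5], and the trade-off in [6,7] between the number of clusters that are far from a query and their distance to it. The new step is to count the clusters of a solution with fewer than $k$ centers. This gives a bound for every input, including finite point sets (Theorem 2).

**Using convexity.** We prove two dimension-free properties. First, for $n$ convex sets, reducing the number of centers from $k$ to $n+k/L$ increases the optimal loss by a factor of $O(L^2)$. Balancing $L^2$ against $\sqrt{k/L}$ produces the exponent $2/5$. Second, each convex set is close to a subspace of dimension $O(\log k)$.

**Relation to prior lower bounds.** We take from [7] the idea of placing clusters at the vertices of a simplex, so that one center can treat each cluster differently. Separating label coordinates from pattern coordinates appears in [9,10]. Those works choose finite point configurations freely, which convexity forbids. Our construction adds three ingredients:

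- Long tubes let one convex set play the role of many clusters.
- Guard centers divide a convex set into parts that can be tested independently.
- A discrepancy bound for the solid ball holds on average over directions, so one direction serves all the tubes.

The last ingredient combines the even-moment argument of Welch [16] with hypercontractivity, as in the level-$r$ inequalities of [15].

### Paper structure

Section 2 states the results, and the proofs are in the appendix. Sections A and B prove the two properties of convex sets. Section C analyzes Algorithm 1, and Section D derives the upper bounds. Sections E and F prove the lower bound. Section G treats weighted centers.

## 2 Theoretical Results

### 2.1 Notation and Definitions

**Notations.** Throughout, $k\ge2$ and $\varepsilon\in(0,1/10]$, and logarithms are natural. The notations $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and a tilde also hides powers of $\log(k/\varepsilon)$. All measures are finite and have finite second moments. We write $\mathrm{opt}_t(\mu)$ for the minimum loss of $t$ centers. When $\mu$ is clear, we abbreviate $\mathrm{loss}(C):=\mathrm{loss}(C,\mu)$ and $\mathrm{opt}:=\mathrm{opt}_k(\mu)$. We assume $\mathrm{opt}>0$, since otherwise $\mu$ consists of at most $k$ points and is its own coreset. Let
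$$\Phi:=\min\big\{n,\;k^{2/5}+\sqrt n,\;\sqrt k,\;\varepsilon^{-2}\big\}.$$

A measure is *log-concave* if it has a log-concave density on some affine subspace. Uniform measures on convex sets are log-concave, and so are affine images of log-concave measures. We use the following known results.

**Fact 1 ([12]).** There is a constant $\kappa\ge1$ with the following property. Let $\mu$ be a log-concave probability measure, and let $B(a,r)$ be an open ball of measure at most $2/3$. Then $\mu(B(a,\tau r))\le\kappa\tau\,\mu(B(a,r))$ for every $\tau\in[0,1]$.

**Fact 2 ([13]).** A log-concave probability density on $\mathbb R^h$ with identity covariance is bounded by $(2^8\sqrt h)^h$. A real log-concave random variable $\xi$ with $\mathbb E\xi^2\le1$ satisfies $\Pr[|\xi|>t]\le e^{1-t}$.

**Fact 3 (dual Sudakov inequality; see [14]).** Let $y_1,\dots,y_m\in\mathbb R^d$ and $\delta\in(0,1)$. The unit sphere can be partitioned into $\exp(O(\delta^{-2}\log 2m))$ parts, such that any $u,u'$ in the same part satisfy $|\langle u-u',y_l\rangle|\le\delta\|y_l\|$ for all $l$.

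**Fact 4 (Gaussian hypercontractivity; see [15]).** Let $X$ be a square-integrable function of a standard Gaussian vector, and let $X_r$ be its Hermite component of degree $r$. Then $\lambda^r\|X_r\|_2\le\|X\|_{1+\lambda^2}$ for every $\lambda\in(0,1]$.

**Fact 5 ([4,8]).** Every finite weighted set in $\mathbb R^d$ has an $(\varepsilon,k)$-coreset of size $\tilde O(k\varepsilon^{-4})$.

The next definition says that the points far from a query lie near a subspace, whose dimension is small unless the query is expensive.

**Definition 3 (certificate).** Let $\phi\ge1$. A *$\phi$-certificate* for $\mu$ is a measurable function $\rho:\mathbb R^d\to[0,\infty]$ together with a finite non-empty set $Z\subset\mathbb R^d$, such that:

(i) $\int\rho^2\,d\mu\le\phi\cdot\mathrm{opt}$.

(ii) For every query $C$ there is $Z_C\subseteq Z$, of size at most $\phi\cdot\mathrm{loss}(C)/\mathrm{opt}$, such that every $x\in\mathbb R^d$ satisfies
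$$\min\{D(x,C),\,D(x,\mathrm{span}\,Z_C)\}\le\rho(x).$$

### 2.2 Algorithms

**Overview of Algorithm 1.** The algorithm draws an importance sample. The importance of a point combines its distance to an optimal solution, the mass of its cluster, and the certificate. We use the algorithm to bound the coreset size and do not analyze its running time.

> **Algorithm 1:** $\mathrm{Sample}(\mu,k,\rho,\phi,m)$; see Theorem 1.
>
> **Input:** A measure $\mu$, the function $\rho$ of a $\phi$-certificate, and integers $k,m$.
>
> **Output:** A weighted set $\nu$ of at most $m$ points.
>
> 1. Let $a_1,\dots,a_k$ be optimal centers, and let $V_1,\dots,V_k$ be their Voronoi partition. Ignore cells of measure zero.
> 2. Set $r_i^2:=\mathrm{opt}/(k\mu(V_i))$. For $x\in V_i$, set $R(x)^2:=\|x-a_i\|^2+r_i^2+\rho(x)^2/\phi$.
> 3. Set $H:=\int R^2d\mu$. Draw $x_1,\dots,x_m$ independently from the distribution $R^2\,d\mu/H$.
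> 4. **Return** the points $x_l$ with the weights $w_l:=H/(mR(x_l)^2)$.

The following theorem is proved in Section C.

**Theorem 1.** Let $(\rho,Z)$ be a $\phi$-certificate for $\mu$. For some $m=O\big(k\phi\,\varepsilon^{-2}\log^5(k\phi|Z|/\varepsilon)\big)$, the output of Algorithm 1 is an $(\varepsilon,k)$-coreset for $\mu$ with probability at least $1/2$.

Section D constructs certificates and obtains the next two theorems. The first does not require convexity.

**Theorem 2.** Every measure $\mu$ on $\mathbb R^d$ has an $(\varepsilon,k)$-coreset of size
$$\tilde O\left(\frac k{\varepsilon^2}\cdot\min_{1\le t\le k}\Big(\sqrt t+\frac{\mathrm{opt}_t(\mu)}{\mathrm{opt}_k(\mu)}\Big)\right).$$

The choice $t=k$ recovers the worst-case bound $\tilde O(k^{3/2}/\varepsilon^2)$.

**Theorem 3.** Every sum of $n$ log-concave measures has an $(\varepsilon,k)$-coreset of size $\tilde O(k\Phi/\varepsilon^2)$. In particular, $N(n,k,\varepsilon)=\tilde O(k\Phi/\varepsilon^2)$.

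### 2.3 Lower bounds

The following theorem, proved in Section F, shows that no exponent in Theorem 3 can be improved.

**Theorem 4.** For all $n\ge1$, $k\ge2$ and $\varepsilon\in(0,1/10]$, Claims (i)–(ii) hold:

(i) $N(1,k,\varepsilon)=\Omega(k/\varepsilon^2)$.

(ii) $\displaystyle N(n,k,\varepsilon)\ge\frac{k\Phi}{\varepsilon^2}\cdot(\log 2k)^{-O(1)}\cdot\exp\Big(-O\big(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\big)\Big)$.

Finally, consider weighted centers as in [1], where a point $x$ pays $\min_{c\in C}(w(c)\|x-c\|)^2$ and each convex set carries its volume measure. The following is proved in Section G.

**Proposition 1.** For every $n$ there are $n$ disjoint rectangles in the plane, such that every $(1/10,2)$-coreset for weighted centers contains a point of each rectangle.

Hence the size polylogarithmic in $n$ that is stated for convex sets in the appendix of [1] needs an assumption on the volumes. This example does not affect the theorems of [1] on segments, where each segment has mass one.

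## Conclusion and future work

We determined the polynomial dependence on $n$, $k$ and $\varepsilon$ of the size of $k$-means coresets for convex sets. Three questions remain open.

- The two bounds differ by a factor that is subpolynomial in $1/\varepsilon$, and we do not know whether it can be made polylogarithmic.
- Our lower bound, like that of [9], is for coresets chosen from the input, such as those constructed in [1]. For point sets, arbitrary locations are handled in [10].
- Our upper bound covers segments, but our hard sets have dimension greater than one. Inputs that consist only of segments may admit smaller coresets.

## References

1. Denisov, D., Dolev, S., Feldman, D., Segal, M.: Linear time small coresets for $k$-mean clustering of segments with applications. WALCOM (2026). arXiv:2511.12564
2. Feldman, D., Schulman, L.J.: Data reduction for weighted and outlier-resistant clustering. SODA (2012)
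3. Har-Peled, S.: Coresets for discrete integration and clustering. FSTTCS (2006)
4. Cohen-Addad, V., Saulpic, D., Schwiegelshohn, C.: A new coreset framework for clustering. STOC (2021)
5. Cohen-Addad, V., Larsen, K.G., Saulpic, D., Schwiegelshohn, C.: Towards optimal lower bounds for $k$-median and $k$-means coresets. STOC (2022)
6. Cohen-Addad, V., Larsen, K.G., Saulpic, D., Schwiegelshohn, C., Sheikh-Omar, O.A.: Improved coresets for Euclidean $k$-means. NeurIPS (2022)
7. Huang, L., Li, J., Wu, X.: On optimal coreset construction for Euclidean $(k,z)$-clustering. STOC (2024)
8. Bansal, N., Cohen-Addad, V., Prabhu, M., Saulpic, D., Schwiegelshohn, C.: Sensitivity sampling for $k$-means: worst case and stability optimal coreset bounds. FOCS (2024). arXiv:2405.01339
9. Hu, J., Huang, L., Li, J., Xu, B.: Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373 (2026)
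10. Prabhu, M., Schwiegelshohn, C., Shyam, S.: The price of capacities for clustering coresets. arXiv:2612.07399 (2026)
11. Hu, J., Huang, L., Xu, B.: When is uniform sampling optimal? Coresets for distributional clustering. arXiv:2611.20641 (2026)
12. Latała, R.: On the equivalence between geometric and arithmetic means for log-concave measures. In: Convex Geometric Analysis, MSRI Publications 34 (1998)
13. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms 30 (2007)
14. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
15. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
16. Welch, L.R.: Lower bounds on the maximum cross correlation of signals. IEEE Transactions on Information Theory 20 (1974)
17. Langberg, M., Schulman, L.J.: Universal $\varepsilon$-approximators for integrals. SODA (2010)

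# Appendix

## A Bounding the loss of fewer centers

**Lemma 1.** Let $\mu=\mu_1+\dots+\mu_n$ be a sum of log-concave measures, and let $L\in\{1,\dots,k\}$. Then
$$\mathrm{opt}_{n+\lfloor k/L\rfloor}(\mu)\le O(L^2)\cdot\mathrm{opt}_k(\mu).$$

*Proof.* Let $A$ be an optimal set of $k$ distinct centers. Let $r(x)$ be the distance from $x$ to its $L$-th nearest point of $A$. Let $m_j(x)$ be the smallest radius of a closed ball around $x$ that holds at least $2/3$ of the mass of $\mu_j$. These functions are 1-Lipschitz, and so is $f_j:=\min\{r,m_j\}$.

**The new centers.** Scan the points $a\in A$ in non-decreasing order of $r(a)$. Keep $a$ if the closed ball of radius $r(a)$ around it is disjoint from the balls of the points kept so far. Each ball contains at least $L$ points of $A$, so the kept set $A'$ has size at most $k/L$. Every $a\in A$ satisfies $D(a,A')\le2r(a)$. If $a$ is the point of $A$ nearest to $x$, then
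$$D(x,A')\le\|x-a\|+2r(a)\le3\|x-a\|+2r(x)\le5r(x).$$

Let $z_j$ minimize $m_j$. Two balls that each hold $2/3$ of the mass must intersect, so $\|x-z_j\|\le2m_j(x)$. Hence $Z:=A'\cup\{z_1,\dots,z_n\}$ satisfies $D(x,Z)\le5f_j(x)$ for all $x$ and $j$. It remains to prove, for each $j$, that
$$\int f_j^2\,d\mu_j\le O(L^2)\int D(x,A)^2\,d\mu_j.\tag{1}$$

**Proof of (1).** Write $f:=f_j$ and $\tau:=1/(6\kappa L)$. Define the open sets
$$B_a:=B(a,f(a)/4),\qquad U:=\bigcup_{a\in A}B(a,\tau f(a)/4).$$
Every $x\in B_a$ satisfies $\frac34f(a)\le f(x)\le\frac54f(a)$, and therefore $\|x-a\|<r(x)$. So each point lies in fewer than $L$ of the balls $B_a$. Each $B_a$ holds at most $2/3$ of the mass of $\mu_j$, and Fact 1 gives
$$\int_Uf^2d\mu_j\le\sum_a\tfrac{25}{16}f(a)^2\,\kappa\tau\,\mu_j(B_a)\le\tfrac{25}{9}\kappa\tau\sum_a\int_{B_a}f^2d\mu_j\le\tfrac12\int f^2d\mu_j.$$
The last integral is finite, so at least half of it comes from the complement of $U$. If $x\notin U$ has nearest center $a$, then $f(x)\le f(a)+\|x-a\|\le(4/\tau+1)D(x,A)$. This proves (1). ∎

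## B Bounding the distance to a subspace

**Lemma 2.** For every log-concave measure $\mu$ there is an affine subspace $E$, of dimension at most $h:=\lceil\log_2 2k\rceil$, such that
$$\int D(x,E)^2d\mu\le O(\log^2 2k)\cdot\mathrm{opt}_k(\mu).$$

*Proof.* We may assume that $\mu$ is the law of a centered random vector $X$. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of its covariance. If the rank is at most $h$, take $E$ to be the span of the support. Otherwise, let $E$ be spanned by the top $h$ eigenvectors.

Project $X$ onto $E$ and rescale the coordinates so that the covariance is the identity. This map sends every ball of radius $2^{-12}\sigma_h$ into a ball of radius $2^{-12}$, whose volume is at most $(2^{-12}\sqrt{2\pi e/h})^h$. By Fact 2, the original ball has measure at most $2^{-h}\le1/(2k)$. So $k$ such balls cover at most half of the mass, which gives $\sigma_h^2=O(\mathrm{opt}_k(\mu))$.

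Let $X'$ be the projection of $X$ onto $E^\perp$. For each optimal center $a_i$, choose a unit vector $u_i\in E^\perp$ whose span contains the projection of $a_i$. Then $\|X-a_i\|^2\ge\|X'\|^2-\langle X',u_i\rangle^2$. Each $\langle X',u_i\rangle$ is log-concave with second moment at most $\sigma_h^2$. The tail bound in Fact 2 and a union bound give
$$\mathbb E\|X'\|^2\le\mathrm{opt}_k(\mu)+\mathbb E\max_i\langle X',u_i\rangle^2\le\mathrm{opt}_k(\mu)+O(\sigma_h^2\log^2 2k).\qquad∎$$

## C Analysis of Algorithm 1

We use the notation of Algorithm 1. Write $R_l:=R(x_l)$, and $a(x):=a_i$ for $x\in V_i$. By construction,
$$\int R^2d\nu=\int R^2d\mu=H\le3\,\mathrm{opt}.$$
By the triangle inequality, every query satisfies
$$\sum_i\mu(V_i)D(a_i,C)^2\le2\,\mathrm{loss}(C)+2\,\mathrm{opt}\le4\,\mathrm{loss}(C).\tag{2}$$

For $\lambda\in\{1,2,4,\dots\}$, let $\mathcal Q_\lambda$ be the set of queries with $\lambda/2<\mathrm{loss}(C)/\mathrm{opt}\le\lambda$. Put $\Lambda:=3\sqrt k/\varepsilon$. If $\lambda\le\varepsilon^{-2}$ and $C\in\mathcal Q_\lambda$, then (2) gives $D(a_i,C)\le2\sqrt{k\lambda}\,r_i$, and hence
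$$D(a_i,C)\le\Lambda r_i,\qquad D(x_l,C)\le\Lambda R_l.\tag{3}$$

We first count the queries that behave differently on a fixed sample. Let $\mathcal L:=\log(mk|Z|/\varepsilon)$.

**Lemma 3.** Fix $x_1,\dots,x_m$. Let $\lambda\le\varepsilon^{-2}$ and $\eta\in[\varepsilon/2,1/8]$. Then $\mathcal Q_\lambda$ can be partitioned into $\exp(O(k\phi\lambda\eta^{-2}\mathcal L))$ classes, such that any $C,C^*$ in the same class satisfy, for all $l$,
$$|D(x_l,C)-D(x_l,C^*)|\le20\eta R_l,\qquad|D(a(x_l),C)-D(a(x_l),C^*)|\le\eta R_l.$$

*Proof.* We assign a record to each query $C$, and group queries with equal records. The record starts with the numbers $\lfloor D(a_i,C)/(\eta r_i)\rfloor$, which ensures the second inequality. It also contains $Z_C$. By (3) and Definition 3, there are at most $(\Lambda/\eta+1)^k(|Z|+1)^{\phi\lambda}$ possibilities so far. Let $E:=\mathrm{span}\,Z_C$.

For each $c\in C$, let $p$ be a sample point nearest to $c$, and write $c=p+\alpha u$ with $\alpha\ge0$ and $\|u\|=1$. We record $p$, and round $\alpha$ and $u$ in turn.

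**Rounding the distance.** Record the largest $\alpha'\le\alpha$ in the set
$$\{j\eta R_l:\ 1\le l\le m,\ j\in\{0,\dots,\lceil\Lambda/\eta\rceil\}\}.$$
Let $c':=p+\alpha'u$, and let $C'$ be the set of these points. Voronoi cells are convex, so $p$ is also a sample point nearest to $c'$. Thus, for all $l$,
$$\alpha'\le\|x_l-c'\|,\qquad\|x_l-p\|\le2\|x_l-c'\|.\tag{4}$$

Fix $l$. If $\alpha\le\lceil\Lambda/\eta\rceil\eta R_l$, then $\|c-c'\|\le\eta R_l$. By (3), this case includes the center nearest to $x_l$. Otherwise, $\|x_l-c'\|\ge\alpha'\ge\Lambda R_l\ge D(x_l,C)$. Therefore
$$|D(x_l,C')-D(x_l,C)|\le\eta R_l.\tag{5}$$

**Rounding the direction.** Let $F:=\mathrm{span}(Z_C\cup\{p\})$, and let $\pi$ be the orthogonal projection onto $F$. Put $\tau:=\eta/\Lambda$ and $\delta:=\eta/\sqrt\phi$. By a volume argument in $F$ and by Fact 3, the unit sphere has a partition into at most
$$(6/\tau)^{\phi\lambda+1}\exp\big(O(\phi\eta^{-2}\log2m)\big)$$
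parts, such that any $u,u'$ in one part satisfy
$$\|\pi(u-u')\|\le\tau,\qquad|\langle u-u',x_l-\pi x_l\rangle|\le\delta D(x_l,F)\quad\text{for all }l.$$
Record the part of $u$, and let $u'$ be a fixed representative of it. Let $c'':=p+\alpha'u'$, and let $C''$ be the set of these points.

The squared distances from $x_l$ to $c'$ and $c''$ differ by $2\alpha'|\langle x_l-p,u-u'\rangle|$. Since $p\in F$, (4) gives
$$\big|\|x_l-c'\|-\|x_l-c''\|\big|\le2\tau\|x_l-p\|+2\delta D(x_l,F)\le e_l(\|x_l-c'\|),$$
where $e_l(s):=4\tau s+4\delta\min\{s,D(x_l,E)\}$. The function $e_l$ is 1-Lipschitz, so $s+e_l(s)$ and $s-e_l(s)$ are non-decreasing. Taking minima over the centers yields
$$|D(x_l,C'')-D(x_l,C')|\le e_l(D(x_l,C'))\le e_l(D(x_l,C))+\eta R_l\le9\eta R_l,$$
where the second inequality is by (5), and the third is by (3), Definition 3(ii) and $\rho\le\sqrt\phi\,R$.

The record determines $C''$, and $|D(x_l,C'')-D(x_l,C)|\le10\eta R_l$. This proves the first inequality of the lemma. Multiplying the numbers of choices over the at most $k$ centers gives the stated count. ∎

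*Proof of Theorem 1.* A sample point in $V_i$ has weight at most $3k\mu(V_i)/m$. Let $\mathcal E$ be the event that $|\nu(V_i)-\mu(V_i)|\le\varepsilon\mu(V_i)$ for all $i$. By the Chernoff bound and the choice of $m$, it fails with probability at most $2k\,e^{-\varepsilon^2m/(9k)}\le1/(10k)$. Let $Y:=\max_i\nu(V_i)/\mu(V_i)$. We always have $Y\le3k$, and $Y\le2$ on $\mathcal E$, so $\mathbb EY\le3$. By (2),
$$\int(D(x,C)+R)^2d\nu\le\int(D(a(x),C)+2R)^2d\nu\le24(Y+1)\,\mathrm{loss}(C).\tag{6}$$

Write $D(x,C)^2=D(a(x),C)^2+g_C(x)$, and note that
$$|g_C(x)|\le2R(x)\big(D(x,C)+R(x)\big).$$
On $\mathcal E$, the first summand contributes an error of at most $4\varepsilon\,\mathrm{loss}(C)$, by (2). It remains to bound $\int g_C\,d(\nu-\mu)$.

**Case 1: $C\in\mathcal Q_\lambda$ with $\lambda>\varepsilon^{-2}$.** We use the Cauchy–Schwarz inequality, together with (6) and its analogue for $\mu$. On $\mathcal E$, they give
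$$\int|g_C|\,d(\nu+\mu)=O\big(\sqrt{\mathrm{opt}\cdot\mathrm{loss}(C)}\big)=O(\varepsilon)\,\mathrm{loss}(C).$$

**Case 2: $C\in\mathcal Q_\lambda$ with $\lambda\le\varepsilon^{-2}$.** Fix the sample. Let $U_C:=(w_lg_C(x_l))_{l=1}^m$ and $\Delta:=\sqrt{(Y+1)\lambda}\cdot\mathrm{opt}$. If $C,C^*$ are in one class of Lemma 3, then
$$|g_C(x_l)-g_{C^*}(x_l)|=O(\eta)R_l\big(D(x_l,C)+R_l\big).$$
Since $w_lR_l^2=H/m$, (6) implies
$$\|U_C-U_{C^*}\|_2=O(\eta\Delta/\sqrt m),\qquad\|U_C\|_2=O(\Delta/\sqrt m).$$

Apply Lemma 3 with $\eta=1/8,1/16,\dots$, stopping at the first value that is at most $\varepsilon$. Choose a representative of each class, and write $U_C$ as a telescoping sum over the representatives of its classes, plus a remainder. The remainder has $\ell_1$-norm $O(\varepsilon\Delta)$.

Let $\sigma\in\{\pm1\}^m$ be uniformly random. For $J$ vectors of norm at most $b$, the expected maximum of $|\langle\sigma,\cdot\rangle|$ is $O(b\sqrt{\log2J})$. So each of the $O(\log(1/\varepsilon))$ levels contributes $O(\Delta\sqrt{k\phi\lambda\mathcal L/m})$ to $\mathbb E_\sigma\sup_C|\langle\sigma,U_C\rangle|$. By symmetrization [14], $\mathbb EY\le3$ and $\mathrm{loss}(C)>\lambda\,\mathrm{opt}/2$,
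$$\mathbb E\sup_{C\in\mathcal Q_\lambda}\frac{|\int g_C\,d(\nu-\mu)|}{\mathrm{loss}(C)}=O\left(\frac\varepsilon{\sqrt\lambda}+\log(1/\varepsilon)\sqrt{\frac{k\phi\mathcal L}m}\right).$$
For the stated $m$, the sum of these bounds over the $O(\log(1/\varepsilon))$ values of $\lambda$ is $O(\varepsilon)$.

By Markov's inequality, with probability at least $1/2$ the event $\mathcal E$ holds and all queries have relative error $O(\varepsilon)$. Dividing $\varepsilon$ by a constant proves the theorem. ∎

## D Proof of the upper bounds

*Proof of Theorem 2.* Let $t$ attain the minimum, and let $\phi:=\sqrt t+\mathrm{opt}_t(\mu)/\mathrm{opt}$. Then $\phi\le\sqrt k+1$. Let $Z$ be an optimal set of $t$ centers, with Voronoi partition $(W_z)_{z\in Z}$. Discard the centers whose cells have measure zero, and put $\rho:=\infty$ on those cells. For the other centers, define
$$\rho_z:=\Big(\frac1{\mu(W_z)}\int_{W_z}\|x-z\|^2d\mu\Big)^{1/2}+\Big(\frac{\mathrm{opt}}{\phi\,\mu(W_z)}\Big)^{1/2},$$
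and let $\rho(x):=\|x-z\|+\rho_z$ for $x\in W_z$. Since $t\le\phi^2$,
$$\int\rho^2d\mu\le3\big(2\,\mathrm{opt}_t(\mu)+t\cdot\mathrm{opt}/\phi\big)\le9\phi\cdot\mathrm{opt}.$$

Given a query $C$, let $Z_C:=\{z\in Z:D(z,C)>\rho_z\}$. For $z\in Z_C$, the triangle inequality in $L_2(W_z,\mu)$ gives $\int_{W_z}D(x,C)^2d\mu\ge\mathrm{opt}/\phi$. Hence $|Z_C|\le\phi\cdot\mathrm{loss}(C)/\mathrm{opt}$.

Let $x\in W_z$. If $z\in Z_C$, then $D(x,\mathrm{span}\,Z_C)\le\rho(x)$. Otherwise $D(x,C)\le\rho(x)$. So $(\rho,Z)$ is a $9\phi$-certificate, and Theorem 1 applies. ∎

*Proof of Theorem 3.* We treat the four terms of $\Phi$.

**The term $\sqrt k$.** Take $t=k$ in Theorem 2.

**The term $\varepsilon^{-2}$.** Apply Fact 5 to the coreset just obtained, with error $\varepsilon/3$ in both steps.

**The term $k^{2/5}+\sqrt n$.** Let $L:=\lceil k^{1/5}\rceil$ and $t:=\min\{k,\,n+\lfloor k/L\rfloor\}$. Then $\sqrt t\le\sqrt n+k^{2/5}$, and Lemma 1 gives $\mathrm{opt}_t(\mu)/\mathrm{opt}=O(k^{2/5})$. Apply Theorem 2.

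**The term $n$.** We may assume $n\le\sqrt k$. Apply Lemma 2 to each $\mu_j$. Let $Z$ be a set of $O(n\log2k)$ points whose span contains all the resulting affine subspaces, and let $\rho:=D(\cdot,\mathrm{span}\,Z)$. Since $\sum_j\mathrm{opt}_k(\mu_j)\le\mathrm{opt}$, we have $\int\rho^2d\mu=O(\log^2 2k)\cdot\mathrm{opt}$. With $Z_C:=Z$, this is an $O(n\log^2 2k)$-certificate. Apply Theorem 1. ∎

## E Discrepancy bound for a solid ball

Let $\mathbb B^q$ be the closed unit ball of $\mathbb R^q$, and let $u_+:=\max\{u,0\}$. The following lemma shows that ramp functions in a random direction distinguish $M$ points from the ball, even if each point has its own threshold $\theta$.

**Lemma 4.** For every integer $M\ge16$ there are an integer $q\ge2$ and reals $h,Q\ge1$, all at most $\exp(O(\sqrt{\log M\log\log M}))$, with the following property. Let $\mu_*,\nu_*$ be measures on the pairs $(\theta,y)\in[0,\infty)\times\mathbb B^q$ such that:

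(i) $\mu_*$ is the product of a measure on $[0,\infty)$ and the uniform probability measure on $\mathbb B^q$. Its mass is at most $9$, and $\mu_*(\theta=0)\ge1/2$.

(ii) $\nu_*$ is supported on at most $M$ points, and its mass is at most $100$.

Let $G(v,b):=\int(\langle v,y\rangle-b-\theta)_+\,d(\nu_*-\mu_*)$. Then, for a standard Gaussian vector $v\in\mathbb R^q$,
$$\mathbb E\Big[\mathbf 1_{\|v\|\le h/2}\max_{|b|\le h/2}|G(v,b)|\Big]\ge\frac1{Q\sqrt M}.$$

*Proof.* Define
$$r:=2\Big\lceil\sqrt{\log M/\log\log M}\Big\rceil,\qquad q:=\big\lceil40^4\,r\,(900M)^{2/r}\big\rceil,$$
$$X(v):=\int e^{\langle v,y\rangle-\theta}\,d(\nu_*-\mu_*).$$
Since $\|e^{\langle v,y\rangle}\|_2\le e$ for $y\in\mathbb B^q$, we have $\|X\|_2\le109e\le300$.

**Step 1: a Hermite component of $X$ is large.** Let $\bar\mu,\bar\nu$ be the $y$-marginals of $\mu_*,\nu_*$ after multiplication by $e^{\|y\|^2/2-\theta}$. Then $\bar\mu$ has density between $1/2$ and $15$ with respect to the uniform probability measure, and $\bar\nu$ has mass at most $165$.

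Let $T_j(\bar\mu):=\int y^{\otimes j}d\bar\mu$, and define $T_j(\bar\nu)$ in the same way. The degree-$j$ components of $e^{\langle v,y\rangle-\|y\|^2/2}$ and $e^{\langle v,y'\rangle-\|y'\|^2/2}$ have inner product $\langle y,y'\rangle^j/j!$. Therefore
$$\|X_j\|_2=\|T_j(\bar\nu)-T_j(\bar\mu)\|/\sqrt{j!},$$
where tensors carry the Euclidean norm.

Suppose first that $\int\|y\|^2d\bar\nu\le1/8$. Since $\int\|y\|^2d\bar\mu\ge\frac q{2(q+2)}\ge\frac14$, the traces of the two second-moment matrices differ by at least $1/8$. Hence $\|X_2\|_2\ge1/(8\sqrt{2q})$.

Otherwise, Jensen's inequality gives $\int\|y\|^rd\bar\nu\ge\frac18(8\cdot165)^{1-r/2}\ge40^{-r}$. As $r$ is even, we may discard the off-diagonal terms below and apply the Cauchy–Schwarz inequality:
$$\|T_r(\bar\nu)\|^2=\sum_{y,y'}\bar\nu(y)\bar\nu(y')\langle y,y'\rangle^r\ge\sum_y\big(\bar\nu(y)\|y\|^r\big)^2\ge\frac{40^{-2r}}M.$$
The $r$-th moment of a coordinate of a uniform unit vector in $\mathbb R^q$ is at most $(r/q)^{r/2}$. By the choice of $q$,
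$$\|T_r(\bar\mu)\|^2\le15^2(r/q)^{r/2}\le\frac{40^{-2r}}{4M}.$$
Hence $\|X_r\|_2\ge40^{-r}/(2\sqrt{r!\,M})$.

In both cases, some $j\le r$ satisfies $\|X_j\|_2\ge\beta:=1/\big(12(40r)^r\sqrt{qM}\big)$.

**Step 2: the mean of $|X|$ is large.** Let $\lambda^2:=1/\log M\le1/2$ and $\zeta:=\lambda^r\beta/300<1$. Fact 4, Hölder's inequality and $\|X/300\|_2\le1$ give
$$\zeta\le\|X/300\|_{1+\lambda^2}\le\|X/300\|_1^{(1-\lambda^2)/(1+\lambda^2)}.$$
Thus $\mathbb E|X|\ge\eta:=\zeta^{1+4/\log M}$. By the choice of $r$, each of $q$, $(40r)^r$ and $\lambda^{-r}$ is $\exp(O(\sqrt{\log M\log\log M}))$. In particular $\zeta\ge M^{-O(1)}$, so
$$\eta=\Omega(\zeta)\ge M^{-1/2}\exp\big(-O(\sqrt{\log M\log\log M})\big).$$

**Step 3: from exponentials to ramps.** Let $\Theta:=\log(1/\eta)+c_0=O(\log M)$, where $c_0$ is a large constant, and let $h:=2\sqrt q+4\Theta$. We use the identity
$$e^u=\int_{\mathbb R}e^b(u-b)_+\,db$$
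with $u=\langle v,y\rangle-\theta\le\langle v,y\rangle$. We discard three parts.

- The range $b<-2\Theta$ contributes at most $e^{-2\Theta}(|\langle v,y\rangle|+2\Theta+1)$. Its expectation is $O(e^{-\Theta})$.
- The range $b>2\sqrt\Theta$ contributes at most $e^{\langle v,y\rangle}\mathbf 1_{\langle v,y\rangle>2\sqrt\Theta}$. By the Cauchy–Schwarz inequality, its expectation is at most $e^{1-\Theta}$.
- The event $\|v\|>h/2$ has probability at most $e^{-2\Theta^2}$. Since $\|X\|_2\le300$, it contributes $O(e^{-\Theta})$ to $\mathbb E|X|$.

The remaining values of $b$ lie in $[-h/2,h/2]$. Integrating against $\nu_*-\mu_*$, whose total variation is at most $109$, yields
$$\eta\le\mathbb E|X|\le e^{2\sqrt\Theta}\,\mathbb E\Big[\mathbf 1_{\|v\|\le h/2}\max_{|b|\le h/2}|G(v,b)|\Big]+O(e^{-\Theta}).$$
For large $c_0$ the last term is at most $\eta/2$. The lemma follows with $Q:=2e^{2\sqrt\Theta}/(\eta\sqrt M)$. ∎

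## F Proof of the lower bound

**The inputs.** Fix integers $L,s\ge1$ and $M\ge16$. Let $g:=L^2$ and $K:=2^s$, and let $q,h,Q$ be as in Lemma 4. We work in $\mathbb R\times\mathbb R^g\times\mathbb R^s\times\mathbb R^q\times\mathbb R$. Let $e_1,\dots,e_g$ be the standard basis of $\mathbb R^g$. The input $\mu$ is the uniform measure, of total mass $g^2K$, on the points
$$x=(t,\xi,z,y,0)\in T\times\{Le_1,\dots,Le_g\}\times[-1,1]^s\times\mathbb B^q\times\{0\}.$$
The *axis centers* are the points $(t,Le_j,0,0,0)$ with $t\in T\cap\mathbb Z$. We use two choices of $T$.

- The *long input* has $T=[0,gL]$. It consists of $g$ convex sets and has at most $2g^{5/2}$ axis centers.
- The *short input* has $T=\{0,L,\dots,(g-1)L\}$. It consists of $g^2$ convex sets and has $g^2$ axis centers.

A *window* is an interval $[t_0,t_0+L)$ with $t_0\in\{0,L,\dots,(g-1)L\}$. In both inputs, fixing a window for $t$, a value of $\xi$ and an orthant for $z$ gives a set of mass exactly $1$.

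**Lemma 5.** Suppose that there are at most $k/2$ axis centers, that $(s+2)K\le k/2$, and that
$$\varepsilon\sqrt{gM}\le\frac1{4000\,hQs^3}.\tag{7}$$
Then every $(\varepsilon,k)$-coreset for $\mu$ has more than $Mg^2K/50$ points.

*Proof.* Suppose that $\nu$ is a coreset with at most $Mg^2K/50$ points. Moving a single center to infinity shows that its mass is at most $2g^2K$.

**Choosing a window.** For each window, consider the interval $J:=[t_0-4L,t_0+4L]$. Every $t$ lies in at most $9$ of these $g$ intervals. Give a coreset point of weight $w$ the charge $w/100+1/M$. The total charge is at most $g^2K/25$. Hence, for some window, the points with $t\in J$ have total charge at most $9gK/25$. Fix this window.

For $i\in\{\pm1\}^s$ and $j\in\{1,\dots,g\}$, let the *block* $B_{ij}$ be the set of input points with $t\in J$, $\xi=Le_j$, and $i_az_a>0$ for all $a$. The $gK$ blocks are disjoint, and $\mu(B_{ij})\le9$. Call a block *good* if its charge is at most $1$. At least half of the blocks are good. A good block contains at most $M$ coreset points, of total weight at most $100$.

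**Centers from affine functions.** Let $\Gamma:=3hs^2$ and $\gamma:=L/\Gamma$. Consider an affine function $\ell(x)=\langle\alpha,(\xi,z,y)\rangle+\beta$ with $\|\alpha\|\le\Gamma$ and $0\le\beta\le\Gamma/3$. Associate with it the center
$$c_\ell:=\Big(t_0,\ \gamma\alpha/2,\ \sqrt{L^2-\gamma\beta-\gamma^2\|\alpha\|^2/4}\Big).$$
The expression under the root is positive, and every input point satisfies
$$\|x-c_\ell\|^2=(t-t_0)^2+2L^2+\|z\|^2+\|y\|^2-\gamma\,\ell(x).\tag{8}$$

Let $v\in\mathbb R^q$ with $\|v\|\le h/2$, and let $b_i\in[-h/2,h/2]^g$ for each $i\in\{\pm1\}^s$. We use three kinds of functions:

- *labels* $\ell_i:=2hs\langle i,z\rangle$;
- *guards* $\ell_i-2hs\,i_az_a+h$, for $a\in\{1,\dots,s\}$;
- *probes* $\ell_i+\langle v,y\rangle-\langle b_i,\xi\rangle/L$.

They all meet the bounds on $\alpha$ and $\beta$. For the probes this uses $\|b_i\|/L\le h/2$, which holds because $g=L^2$. On the input, all these functions are at most $\Gamma$.

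Let $C_0$ consist of the label centers, the guard centers, and the axis centers whose first coordinate is at distance at least $3L$ from $t_0$. Let $C(v,b)$ consist of $C_0$ and the probe centers. Both queries have at most $k$ centers.

**Bounding the losses.** An input point with $t\notin J$ has squared distance at most $1+\|z\|^2+\|y\|^2$ to some axis center in $C_0$. By (8), no probe is closer. An input point with $t\in J$ has $\ell_i(x)\ge0$ for some $i$, so its squared distance to that label center is at most $18L^2+s+1$. Therefore
$$\mathrm{loss}(C(v,b))\le\mathrm{loss}(C_0)\le9gK\cdot18g+(s+2)g^2K\le165\,sg^2K.\tag{9}$$

**The effect of the probes.** On the input, probe $i$ is at most $\ell_i+h$. If $i_az_a\le0$ for some $a$, then the guard $(i,a)$ is at least $\ell_i+h$. So probe $i$ can reduce a distance only in the blocks $B_{i1},\dots,B_{ig}$.

For $x\in B_{ij}$, define
$$\theta(x):=\big(\|x-c_{\ell_i}\|^2-D(x,C_0)^2\big)/\gamma\ \ge0.$$
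By (8), every input point satisfies
$$D(x,C_0)^2-D(x,C(v,b))^2=\begin{cases}\gamma\,(\langle v,y\rangle-b_{ij}-\theta(x))_+&\text{if }x\in B_{ij},\\0&\text{if }x\text{ is in no block.}\end{cases}\tag{10}$$

All the centers of $C_0$ have $y$-component zero, so $\theta$ does not depend on $y$. Now let $x\in B_{ij}$ have $t\in[t_0,t_0+L)$ and $|z_a|\ge1/(2s)$ for all $a$. Then $\ell_i(x)=2hs\|z\|_1$ is at least the value of every label and guard. Moreover,
$$\|x-c_{\ell_i}\|^2\le3L^2+\|z\|^2+\|y\|^2,$$
whereas every axis center in $C_0$ is at squared distance at least $4L^2+\|z\|^2+\|y\|^2$. Hence $\theta(x)=0$. Such points have mass $(1-1/(2s))^s\ge1/2$.

**Choosing the probes.** Restrict $\mu$ and $\nu$ to $B_{ij}$, and take their images under $x\mapsto(\theta(x),y)$. Let $G_{ij}$ be the function that Lemma 4 associates with these two measures. We have verified the assumptions of that lemma for every good block. By linearity of expectation, some $v$ with $\|v\|\le h/2$ satisfies
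$$\sum_{i,j}\max_{|b|\le h/2}|G_{ij}(v,b)|\ge\frac{gK}{2Q\sqrt M}.$$

Choose a maximizer $b_{ij}$ for each block. The blocks where $G_{ij}(v,b_{ij})$ has one particular sign carry at least half of this sum. In all other blocks, reset $b_{ij}:=h/2$, which makes $G_{ij}(v,b_{ij})=0$. We obtain
$$\frac{\gamma gK}{4Q\sqrt M}\le\gamma\Big|\sum_{i,j}G_{ij}(v,b_{ij})\Big|\le330\,\varepsilon sg^2K,$$
where the second inequality is by (9), (10) and the coreset property for $C_0$ and $C(v,b)$. Substituting $\gamma=\sqrt g/(3hs^2)$ gives $\varepsilon\sqrt{gM}\ge1/(3960\,hQs^3)$, which contradicts (7). ∎

*Proof of Theorem 4.*

**Proof of Claim (i).** Let $\mu$ be the uniform probability measure on $\mathbb B^d$, with $d$ sufficiently large in terms of $k$ and $\varepsilon$. Let $\nu$ be a coreset with $m$ points $p$ of weights $w_p$. A center tending to infinity gives $\sum w_p\le1+\varepsilon$. The query $\{0\}$ gives $\sum w_p\|p\|\ge\sum w_p\|p\|^2\ge1/2$.

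Split the points into $k':=\lfloor k/2\rfloor$ groups of at most $b:=\lceil m/k'\rceil$ points. In group $i$, some choice of signs satisfies $\|\sum\pm w_pp\|^2\ge\sum w_p^2\|p\|^2$, because random signs achieve equality in expectation. A unit vector $u_i$ in the direction of this sum satisfies
$$\sum w_p|\langle u_i,p\rangle|\ge\frac1{\sqrt b}\sum w_p\|p\|,$$
where both sums are over the group.

For $C:=\{\pm u_1,\dots,\pm u_{k'}\}$ we have $D(x,C)^2=\|x\|^2+1-2\max_i|\langle u_i,x\rangle|$. Therefore
$$\mathrm{loss}(C,\nu)\le2+2\varepsilon-\frac1{\sqrt b},\qquad\mathrm{loss}(C,\mu)\ge1+\frac d{d+2}-\frac k{\sqrt d}\ge2-\varepsilon.$$
The coreset property forces $1/\sqrt b\le5\varepsilon$. So $b\ge1/(25\varepsilon^2)\ge4$, and $m>k'(b-1)=\Omega(k/\varepsilon^2)$.

**Proof of Claim (ii).** Let $\Upsilon$ be the maximum of $(4000\,hQ\log_2^3k)^2$ over the integers $M\in[16,\varepsilon^{-2}]$. By Lemma 4,
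$$\Upsilon\le(\log2k)^6\exp\big(O(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)})\big).$$
If $\Phi<16\Upsilon$, then Claim (ii) follows from Claim (i). Otherwise, choose the parameters as follows.

- Let $g$ be the largest perfect square that is at most $\Phi/(16\Upsilon)$.
- Let $M:=\lfloor1/(\varepsilon^2g\Upsilon)\rfloor$. Since $\Phi\le\varepsilon^{-2}$, we have $16\le M\le\varepsilon^{-2}$.
- Let $s$ be the largest integer with $(s+2)2^s\le k/2$. Since $k\ge\Phi^2\ge256$, we have $1\le s\le\log_2k$ and $K=\Omega(k/\log k)$.

Then (7) holds. If $k^{2/5}\ge\sqrt n$, then $g\le\min\{n,k^{2/5}/8\}$, so the long input has at most $n$ sets and at most $k/2$ axis centers. If $k^{2/5}<\sqrt n$, then $g\le\min\{\sqrt n/8,\sqrt k/16\}$, so the same holds for the short input. In both cases, Lemma 5 gives
$$N(n,k,\varepsilon)>\frac{Mg^2K}{50}=\Omega\left(\frac{k\Phi}{\varepsilon^2\,\Upsilon^2\log k}\right).\qquad∎$$

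**Remark.** The sets in each hard input are congruent and have equal masses. They can be given positive volume, as [1] requires, by taking the product of each with a cube of diameter $\tau$ in the orthogonal directions. Projecting back moves each point by at most $\tau$. This changes the square root of any loss by at most $\tau$ times the square root of the total mass. Since $\mathrm{opt}>0$, for small $\tau$ an $(\varepsilon,k)$-coreset for the thickened input projects to a $(2\varepsilon,k)$-coreset for the original one.

## G Weighted centers

The example uses geometrically growing scales, in the spirit of the lower bounds for weighted centers in [3].

*Proof of Proposition 1.* Let $B:=100$, and let $\mu$ be the area measure on the rectangles
$$A_j:=[B^j,B^j+B^{-j}]\times[0,1],\qquad j=1,\dots,n.$$
Every $x\in A_j$ satisfies $B^j\le\|x\|\le2B^j$.

Place one center at the origin with weight $B^{-j}$, and another at $(u,0)$ with weight $1/u$. As $u\to\infty$, the cost of a point $x$ converges, uniformly on the rectangles, to
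$$f_j(x):=\min\{\|x\|^2/B^{2j},\,1\}.$$
So a coreset $\nu$ preserves the integral of $f_j$ within a factor of $1\pm1/10$, for every $j\in\{0,\dots,n+1\}$. For these $j$,
$$\int f_j\,d\mu\le\sum_{i<j}4B^{i-2j}+\sum_{i\ge j}B^{-i}\le2B^{-j}.$$
For $1\le j\le n$, we also have $\int f_j\,d\mu\ge\mu(A_j)=B^{-j}$.

On $A_i$ with $i<j$ we have $f_j\le4B^{-2}f_{j-1}$. On $A_i$ with $i>j$ we have $f_j=f_{j+1}$. If $\nu$ had no point in $A_j$, then
$$0.9\,B^{-j}\le\int f_j\,d\nu\le4B^{-2}\int f_{j-1}\,d\nu+\int f_{j+1}\,d\nu\le11\,B^{-j-1},$$
which is false for $B=100$. ∎
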